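# When is a system of equilibrium problems a single equilibrium problem? Convexity and rigidity theorems for averaged resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel methods for a finite system of equilibrium problems use the average of the resolvents of its bifunctions. We ask whether this average is the resolvent of a single bifunction. For each fixed resolvent parameter it is: on any nonempty closed convex subset $K$ of a real Hilbert space, the resolvents of bifunctions satisfying the usual conditions (A1)–(A4) form a convex set. The statement fails for countable averages.

For several parameters we prove rigidity theorems. Suppose that the system consists of convex minimization problems, and that they have a common solution or $K$ has an exposed point. Then one bifunction serves two different parameters only if the objective functions differ by constants. For a system of two general bifunctions on a bounded $K$, one bifunction serves a set of parameters accumulating in $(0,\infty)$ only if the two have the same resolvents. For two convex minimization problems on an arbitrary $K$, we determine all cases in which one bifunction serves an interval of parameters.

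**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C33.

**Keywords:** equilibrium problem, resolvent average, proximal average, resolvent identity, rigidity

## 1 Introduction and preliminaries

In what follows $H$ is a real Hilbert space, $\mathrm{Id}$ is its identity mapping, and $K\subset H$ is nonempty, closed and convex. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A point $x\in K$ is *exposed* if there is $v\in H$ with $\langle v,y-x\rangle<0$ for all $y\in K\setminus\{x\}$.

Let $\mathcal E(K)$ be the class of bifunctions $f:K\times K\to\mathbb R$ such that, for all $x,y,z\in K$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Condition (A3) is printed with a limit in [1]. The upper limit is its customary form and is all that [1] needs.

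We write $EP(f)$ for the set of $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. For $r>0$ and $w\in H$, the *resolvent* $T^f_rw$ is the point $z\in K$ satisfying

$$f(z,y)+\frac1r\langle y-z,z-w\rangle\ge0,\qquad\forall y\in K.\tag{1.1}$$

Fix $f_1,\dots,f_k\in\mathcal E(K)$ and weights $\lambda_i>0$ with sum $1$, and put

$$T^i_r=T^{f_i}_r,\qquad \bar T_r=\sum_{i=1}^k\lambda_iT^i_r .$$

He and Du [1] approximate a common solution of the $k$ problems that is also fixed by a nonexpansive mapping $S:K\to K$. With equal weights, a contraction $g:K\to K$ and $\mu\in(0,1)$, their method is

$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big((1-\mu)x_n+\mu S\bar T_{r_n}x_n\big).\tag{1.2}$$

They also observe that mixed and generalized equilibrium problems are ordinary equilibrium problems in disguise. This suggests putting the same question to their own method: *is (1.2) just the method for a single bifunction?* Accordingly, for $f\in\mathcal E(K)$ we set

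$$R(f)=\{r>0:\ T^f_r=\bar T_r\},$$

and we ask how large $R(f)$ can be.

Moreau [4] proved that proximal mappings form a convex set, and the function behind the average is the proximal average [5]. There are versions for saddle functions [6] and for maximal monotone operators [7,8]. In particular, $\bar T_r$ is always the resolvent of a maximal monotone operator. Such operators can be represented by bifunctions [10,11], but in general not by members of $\mathcal E(K)$; see Remark 5.1. Hence these results do not answer our question even for one parameter.

The dependence of these averages on the parameter is studied in [5,9], mainly through inequalities and limits. The closest rigidity result known to us is that of Bauschke, Bui and Wang [12], who determine when an average of metric projections is a metric projection.

We shall need the following lemmas.

**Lemma 1.1** [2,3] *Let $f\in\mathcal E(K)$ and $r>0$. Then (1.1) has exactly one solution for each $w\in H$. The mapping $T^f_r$ is firmly nonexpansive, and its fixed point set is $EP(f)$.*

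For any bifunction $F$ on $K$, put

$$\Gamma_F=\{(z,u)\in K\times H:\ F(z,y)\ge\langle u,y-z\rangle\ \ \forall y\in K\}.$$

We also write $U^f_r=(\mathrm{Id}-T^f_r)/r$ and $U^i_r=U_r^{f_i}$.

**Lemma 1.2** *Let $f\in\mathcal E(K)$, $r,s>0$ and $t=s-r$, and omit the superscript $f$.*

*(i) $(z,u)\in\Gamma_f$ if and only if $z=T_r(z+ru)$. Thus $\Gamma_f=\{(T_rw,U_rw):w\in H\}$.*

*(ii) $U_r$ is $1/r$-Lipschitz, $U_sw=U_r(w-tU_sw)$, and $U_s(w+tU_rw)=U_rw$.*

*(iii) $r\mapsto T_rw$ is locally Lipschitz. In particular, $R(f)$ is closed in $(0,\infty)$.*

**Proof** Part (i) restates (1.1). The Lipschitz bound follows from firm nonexpansiveness. The two identities follow by applying (i), with both parameters, to one point of $\Gamma_f$. In the same way $T_rw=T_s(w+tU_rw)$, so $\|T_sw-T_rw\|\le|t|\,\|U_rw\|$. This gives (iii). □

**Lemma 1.3** [13] *Let $\varphi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous.*

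*(a) $\varphi$ is weakly lower semicontinuous and has a continuous affine minorant. Its restriction to any segment or closed affine subspace contained in its domain is continuous.*

*(b) For $t>0$, the envelope $w\mapsto\min_y\{\varphi(y)+\|y-w\|^2/(2t)\}$ is convex and Fréchet differentiable. Its gradient is $(w-m)/t$, where $m$ is the minimizer.*

*(c) $\partial\varphi$ determines $\varphi$ up to an additive constant.*

**Lemma 1.4** [14, Theorem 35.1] *A finite concave–convex function on a product of open convex subsets of Euclidean spaces is jointly continuous.*

## 2 Main results and their applications

Both sides of the answer can be seen on a half-line.

**Example A** Let $K=[0,\infty)$, $f_1=0$, $f_2(x,y)=2(y-x)$ and $\lambda_1=\lambda_2=\frac12$. For each $r>0$, the bifunction $f(x,y)=\min\{x/r,1\}(y-x)$ belongs to $\mathcal E(K)$ and has $r\in R(f)$. No $f\in\mathcal E(K)$ has two points in $R(f)$.

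**Proof** We have $\bar T_rw=\frac12\big(w^++(w-2r)^+\big)$, and the first claim follows by substitution in (1.1). Suppose that $r<s$ both lie in $R(f)$. Since $\bar T_s(2r)=r$, we have $(r,r/s)\in\Gamma_f$. Hence $\bar T_r(r+r^2/s)=r$. But $\bar T_r(r+r^2/s)=(r+r^2/s)/2<r$. □

Note that the arithmetic mean $\frac12(f_1+f_2)$, whose resolvent is $(w-r)^+$, does not work here. Our first theorem shows that a suitable bifunction always exists.

**Theorem 2.1** *Let $f_1,\dots,f_k\in\mathcal E(K)$ and $r>0$. There is $f\in\mathcal E(K)$ such that $T^f_r=\sum_i\lambda_iT^i_r$ on $H$. If $\bigcap_iEP(f_i)\ne\emptyset$, then $EP(f)=\bigcap_iEP(f_i)$.*

We call $f_1,\dots,f_k$ a *minimization system* if $f_i(x,y)=h_i(y)-h_i(x)$, where each $h_i:K\to\mathbb R$ is convex and lower semicontinuous. Put

$$V_s(w)=\sum_{i=1}^k\lambda_i\|T^i_sw-\bar T_sw\|^2 .$$

**Theorem 2.2** *Consider a minimization system. Suppose that, for some $f\in\mathcal E(K)$, the set $R(f)$ contains two numbers $r<s$. Then*

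$$\sup_HV_s\le\frac sr\,\inf_HV_s.\tag{2.1}$$

*If moreover the $h_i$ have a common minimizer, or $K$ has an exposed point, then all the differences $h_i-h_j$ are constant.*

Every bounded $K$ has an exposed point [15]. For bounded $K$ and two bifunctions, we can dispense with objective functions if more parameters are given.

**Theorem 2.3** *Let $K$ be bounded, $k=2$ and $f_1,f_2\in\mathcal E(K)$. Suppose that, for some $f\in\mathcal E(K)$, the set $R(f)$ has an accumulation point in $(0,\infty)$. Then $T^1_r=T^2_r$ for every $r>0$.*

The next theorem lists all the exceptions for two minimization problems.

**Theorem 2.4** *For a minimization system with $k=2$, the following are equivalent.*

*(i) $R(f)$ contains a nonempty open interval for some $f\in\mathcal E(K)$.*

*(ii) $R(\lambda_1f_1+\lambda_2f_2)=(0,\infty)$.*

*(iii) There is a closed subspace $H_0$ such that $K=H_0+K'$, where $K'=K\cap H_0^\perp$, and*

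$$h_i(x_0+x')=\tfrac12\langle Qx_0,x_0\rangle+\langle b_i,x_0\rangle+h(x')+c_i,\qquad x_0\in H_0,\ x'\in K',\ i=1,2.$$

*Here $Q$ is a bounded positive semidefinite self-adjoint operator on $H_0$, $b_i\in H_0$, $c_i\in\mathbb R$, and $h:K'\to\mathbb R$ is convex and lower semicontinuous.*

**Corollary 2.1** *Let $H=\mathbb R^n$. Then $K$ contains no line if and only if every minimization system on $K$ for which some $R(f)$ has two points has constant differences $h_i-h_j$.*

**Proof** If $K$ contains no line, it has an extreme point and hence an exposed point [14, Corollary 18.5.3 and Theorem 18.6]. So Theorem 2.2 applies. If $K$ contains a line with direction $v$, the functions $\pm\langle v,\cdot\rangle$ satisfy Theorem 2.4(iii). □

**Application (I)** For $r_n\equiv r$, Theorem 2.1 shows that (1.2) generates exactly the iterates of the one-bifunction method. So for a constant parameter, the convergence of $\{x_n\}$ in [1, Theorem 2.1] follows from its special case [1, Corollary 2.1]. More generally, consider any convergence theorem for one bifunction in $\mathcal E(K)$ whose method uses only the resolvent at a fixed parameter. It extends to consistent finite systems on replacing that resolvent by $\bar T_r$.

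This reduction does not extend to variable parameters. For the consistent minimization systems treated in [1], it fails as soon as $\{r_n\}$ takes two values, unless the $h_i$ differ by constants.

**Application (II)** The proximal average of a minimization system is

$$P_r(x)=\min\Big\{\sum_i\lambda_i\Big(h_i(p_i)+\frac1{2r}\|p_i-x\|^2\Big):\ p_i\in K,\ \sum_i\lambda_ip_i=x\Big\},\qquad x\in K.$$

It is nonincreasing in $r$, and its proximal mapping with parameter $r$ is $\bar T_r$ [5]. Apply our results to $f(x,y)=P_r(y)-P_r(x)$. If there is a common minimizer or an exposed point, then $P_r-P_s$ is constant for some $r\ne s$ only when the $h_i$ differ by constants. For $k=2$, the function $P_r$ is independent of $r$ up to constants exactly in case (iii) of Theorem 2.4.

The main obstacle in Theorem 2.1 is (A3). This condition controls the $f_i$ only along segments, whereas our construction evaluates them along curves. The following lemma restores (A3) from a weaker property. Its proof combines a concave hull, as in [11], with the decomposition of a convex set into parts [16].

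**Lemma 2.1** *Let $F:K\times K\to\mathbb R$ satisfy (A1), (A2), (A4) and*

$$\inf_{0<s<1}\frac{-F(x+s(y-x),x)}{s}\le F(x,y),\qquad\forall x,y\in K.\tag{2.2}$$

*Then there is $f\in\mathcal E(K)$ with $\Gamma_F\subset\Gamma_f$.*

**Proof** (a) Let $E(x,y)$ be the supremum of $\sum_j\theta_jF(x_j,y)$ over all representations $x=\sum_j\theta_jx_j$ as a finite convex combination of points of $K$. If $y=\sum_l\eta_ly_l$ is also such a representation, then (A4) and (A2) give

$$\sum_j\theta_jF(x_j,y)+\sum_l\eta_lF(y_l,x)\le\sum_{j,l}\theta_j\eta_l\big(F(x_j,y_l)+F(y_l,x_j)\big)\le0.$$

Consequently

$$F(x,y)\le E(x,y)\le-E(y,x)\le-F(y,x).\tag{2.3}$$

Thus $E$ is finite, satisfies (A1), (A2) and (A4), and is concave in its first variable. For $0<s\le1$ put

$$E_s(x,y)=\frac1sE(x,x+s(y-x)).$$

By (A1) and (A4), $E_s$ is nondecreasing in $s$, and $E_1=E$.

(b) We construct $\kappa:K\to(0,\frac12]$ such that, for $x,z\in K$ and $x_t=x+t(z-x)$,

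$$\lim_{t\downarrow0}\kappa(x_t)=\begin{cases}\kappa(x),&\text{if }x_t\in K\text{ for some }t<0,\\ 0,&\text{otherwise.}\end{cases}\tag{2.4}$$

Write $x\preceq x'$ if $x'\in\delta x+(1-\delta)K$ for some $\delta\in(0,1)$. Equivalently, $x'+\varepsilon(x'-x)\in K$ for some $\varepsilon>0$. This relation is reflexive and transitive. Call $x$ and $x'$ equivalent if $x\preceq x'\preceq x$. Choose a representative in each class, and let $b(x)$ be that of $x$. For $b\in K$, the gauge

$$\rho_b(x)=\inf\{\tau>0:\ x-b\in\tau(K-b)\}$$

is convex and lower semicontinuous. It takes values in $[0,1]$ on $K$, and $\rho_b(x)<1$ exactly when $b\preceq x$. Set $\kappa(x)=\frac12\big(1-\rho_{b(x)}(x)\big)$.

The points $x_t$ with $0<t<1$ are mutually equivalent; let $b$ be their representative. By Lemma 1.3(a), $\kappa(x_t)\to\frac12(1-\rho_b(x))$. In the first case of (2.4), $x$ belongs to the same class, so this limit is $\kappa(x)$. In the second case $\rho_b(x)=1$. Otherwise $x_{1/2}\preceq b\preceq x$, which would extend the segment beyond $x$ within $K$.

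(c) Define

$$f(x,y)=E_{\kappa(x)}(x,y).$$

Conditions (A1) and (A4) are clear, and (A2) follows from $f\le E$. Since $E\ge F$, we also have $\Gamma_F\subset\Gamma_f$. To prove (A3), fix $x,y,z\in K$ and put $\kappa_t=\kappa(x_t)$.

In the first case of (2.4), consider the function

$$(\alpha;\beta,s)\mapsto E\big(x+\alpha(z-x),\ x+\beta(z-x)+s(y-x)\big).$$

Because $0<\kappa_0<1$, both arguments lie in $K$ for $(\alpha;\beta,s)$ near $(0;0,\kappa_0)$. The function is finite and concave–convex there, so it is continuous by Lemma 1.4. Evaluating it at $(t;t(1-\kappa_t),\kappa_t)$ shows that $f(x_t,y)\to f(x,y)$.

In the second case, fix $s\in(0,1)$ and put $m=x+s(y-x)$ and $m'=z+s(y-z)$. For small $t$ we have $\kappa_t\le s$. By (A4) for $E$ and (2.3),

$$sf(x_t,y)\le E\big(x_t,(1-t)m+tm'\big)\le-(1-t)F(m,x_t)-tF(m',x_t).$$

The right side tends to $-F(m,x)$ by Lemma 1.3(a). Therefore

$$\limsup_{t\downarrow0}f(x_t,y)\le\inf_{0<s<\kappa_0}\frac{-F(x+s(y-x),x)}s\le\frac{F(x,x+\kappa_0(y-x))}{\kappa_0}\le f(x,y).$$

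The middle inequality is (2.2) for the pair $x,\ x+\kappa_0(y-x)$. □

## 3 Proof of Theorem 2.1

We use the product space underlying the proximal average [5,8]. Give $H^k$ the inner product $\langle p,q\rangle=\sum_i\lambda_i\langle p_i,q_i\rangle$. For $x\in H$ and $p\in H^k$ write

$$\Delta x=(x,\dots,x),\qquad\bar p=\sum_i\lambda_ip_i,\qquad \nu(p)=\|p-\Delta\bar p\|^2=\|p\|^2-\|\bar p\|^2 .$$

For $x\in K$, the set $C_x=\{p\in K^k:\bar p=x\}$ is nonempty, closed and convex. The bifunctions

$$\Phi(p,q)=\sum_i\lambda_if_i(p_i,q_i),\qquad G(p,q)=\Phi(p,q)+\frac{\nu(q)-\nu(p)}{2r}$$

belong to $\mathcal E(K^k)$, and

$$G(p,q)=\Phi(p,q)+\frac1r\langle p-\Delta\bar p,q-p\rangle+\frac1{2r}\nu(q-p).\tag{3.1}$$

The proof has six steps.

**Step 1:** *We define a bifunction $F$ on $K$.*

Apply Lemma 1.1 to the restriction of $\Phi$ to $C_x$, at the point $\Delta x$. There is a unique $\sigma(x)\in C_x$ such that

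$$\Phi(\sigma(x),q)+\frac1r\langle\sigma(x)-\Delta x,q-\sigma(x)\rangle\ge0,\qquad\forall q\in C_x.\tag{3.2}$$

By (3.1),

$$G(\sigma(x),q)\ge\frac1{2r}\|q-\sigma(x)\|^2,\qquad\forall q\in C_x.\tag{3.3}$$

By Lemma 1.3(a), for each $p\in K^k$ there is a constant $c_p$ with

$$G(p,q)\ge\frac1{2r}\big(\|q\|^2-\|\bar q\|^2\big)-c_p(1+\|q\|),\qquad\forall q\in K^k.\tag{3.4}$$

Hence the following minimum exists:

$$F(x,y)=\min_{q\in C_y}G(\sigma(x),q).$$

**Step 2:** *$F$ satisfies (A1), (A2) and (A4).*

Condition (A1) follows from (3.3). For (A2), note that

$$F(x,y)+F(y,x)\le G(\sigma(x),\sigma(y))+G(\sigma(y),\sigma(x))\le0.$$

The function $F(x,\cdot)$ is convex, because $G(\sigma(x),\cdot)$ is convex and $q\mapsto\bar q$ is linear. Suppose that $y_n\to y$ and $F(x,y_n)\le c$. The corresponding minimizers are bounded by (3.4). A weak cluster point $q$ lies in $C_y$ and satisfies $G(\sigma(x),q)\le c$. Thus $F(x,\cdot)$ is lower semicontinuous.

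**Step 3:** *If $x,y\in K$ and $x_s=x+s(y-x)$, then $\sigma(x_s)\rightharpoonup\sigma(x)$ as $s\downarrow0$.*

Put $p=\sigma(x)$ and $\sigma_s=\sigma(x_s)$. Choose $q\in C_y$ with $G(p,q)=F(x,y)$, and let $p^s=(1-s)p+sq\in C_{x_s}$. By (3.3), (A4) and (A2),

$$0\le G(\sigma_s,p^s)\le-(1-s)G(p,\sigma_s)-sG(q,\sigma_s).$$

By (3.4), there is $M$ such that $G(q,\sigma_s)\ge-M$ for all $s\in(0,1)$. Hence $G(p,\sigma_s)\le sM/(1-s)$, and (3.4) shows that $\sigma_s$ stays bounded as $s\downarrow0$. Every weak sequential cluster point $p^*$ lies in $C_x$ and satisfies $G(p,p^*)\le0$. By (3.3), $p^*=p$.

**Step 4:** *$F$ satisfies (2.2).*

Keep the notation of Step 3, and let $0<s<\tau<1$. Since $F(x_s,\cdot)$ is convex and vanishes at $x_s$,

$$\frac{-F(x_s,x)}s\le\frac{F(x_s,x_\tau)}{\tau-s}\le\frac{G(\sigma_s,p^\tau)}{\tau-s}\le\frac{-G(p^\tau,\sigma_s)}{\tau-s}.$$

Step 3 and weak lower semicontinuity give

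$$\limsup_{s\downarrow0}\frac{-F(x_s,x)}s\le\frac{-G(p^\tau,p)}{\tau}\le\frac{G(p^\tau,q)}{1-\tau}.$$

The last inequality holds because $0=G(p^\tau,p^\tau)\le(1-\tau)G(p^\tau,p)+\tau G(p^\tau,q)$. The points $p^\tau$ lie on a segment, so (A3) for $G$ applies as $\tau\downarrow0$. It bounds the left side by $G(p,q)=F(x,y)$.

**Step 5:** *If $w\in H$ and $z=\bar T_rw$, then $(z,(w-z)/r)\in\Gamma_F$.*

Let $p=(T^1_rw,\dots,T^k_rw)\in C_z$. Averaging the $k$ inequalities (1.1) gives

$$\Phi(p,q)+\frac1r\langle p-\Delta z,q-p\rangle\ge\frac1r\langle w-z,\bar q-z\rangle,\qquad\forall q\in K^k.$$

Taking $q\in C_z$ and comparing with (3.2), we find $p=\sigma(z)$. Taking $q\in C_y$ and using (3.1), we obtain $F(z,y)\ge\frac1r\langle w-z,y-z\rangle$.

**Step 6:** *We conclude.*

By Steps 2 and 4, Lemma 2.1 provides $f\in\mathcal E(K)$ with $\Gamma_F\subset\Gamma_f$. Step 5 and Lemma 1.2(i) give $T^f_r=\bar T_r$. If finitely many nonexpansive mappings of $H$ have a common fixed point, then an average with positive weights fixes exactly their common fixed points [7, Corollary 1.10]. With Lemma 1.1, this gives the assertion about $EP(f)$. □

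## 4 Proofs of Theorems 2.2–2.4

For a minimization system, extend $h_i$ by $+\infty$ outside $K$, and let $e^i_r$ be its envelope with parameter $r$. Then $\Gamma_{f_i}$ is the graph of $\partial h_i$, and $\nabla e^i_r=U^i_r$.

### Proof of Theorem 2.2

**Step 1:** *We prove (2.1).*

Put $t=s-r$. For $w\in H$ define

$$\psi_i(y)=e^i_r(y)+\frac{\|y-w\|^2}{2t},\qquad\psi=\sum_i\lambda_i\psi_i,\qquad\gamma(w)=\min\psi-\sum_i\lambda_i\min\psi_i .$$

By Lemma 1.2(ii), $\nabla\psi_i$ vanishes at $m_i=w-tU^i_sw$. Since $r\in R(f)$, the gradient of $\sum_i\lambda_ie^i_r$ is $U^f_r$. So the same lemma shows that $\nabla\psi$ vanishes at $m=w-tU^f_sw$. Since $s\in R(f)$, we have $m=\sum_i\lambda_im_i$. Lemma 1.3(b) now gives

$$\nabla\gamma(w)=\frac{w-m}t-\sum_i\lambda_i\frac{w-m_i}t=0.$$

Thus $\gamma$ is constant.

Each $\psi_i$ is $1/t$-strongly convex, and its gradient has Lipschitz constant $\frac1r+\frac1t=\frac s{rt}$. Therefore

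$$\frac1{2t}\|m-m_i\|^2\le\psi_i(m)-\psi_i(m_i)\le\frac s{2rt}\|m-m_i\|^2.$$

Since $m_i-m=\frac ts(T^i_sw-\bar T_sw)$, averaging over $i$ yields

$$V_s(w)\le\frac{2s^2\gamma}t\le\frac srV_s(w),\qquad\forall w\in H.$$

This proves (2.1).

**Step 2:** *Each of the additional hypotheses gives $\inf V_s=0$.*

At a common minimizer, $V_s=0$. Suppose instead that $v$ exposes $x\in K$, and let $z_\tau=T^i_s(x+\tau v)$ for $\tau>0$. Taking $y=x$ in (1.1) gives

$$\|z_\tau-x\|^2+\tau\langle v,x-z_\tau\rangle\le s\big(h_i(x)-h_i(z_\tau)\big).\tag{4.1}$$

Both terms on the left are nonnegative, and $h_i$ has an affine minorant. Hence $z_\tau$ is bounded and $\langle v,x-z_\tau\rangle\to0$ as $\tau\to\infty$. As $v$ exposes $x$, it follows that $z_\tau\rightharpoonup x$. Now (4.1) and weak lower semicontinuity give $z_\tau\to x$. This holds for every $i$, so $V_s(x+\tau v)\to0$.

By (2.1), all the $T^i_s$ coincide. Lemmas 1.2(i) and 1.3(c) finish the proof. □

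### Proof of Theorem 2.3

Let $r\in(0,\infty)$ be an accumulation point of $R(f)$. Then $r\in R(f)$ by Lemma 1.2(iii). Put $D=T^1_r-T^2_r$.

**Step 1:** *Whether or not $K$ is bounded,*

$$D(y+\tau Dy)=Dy,\qquad\forall y\in H,\ \tau\in\mathbb R.\tag{4.2}$$

Write $U^i=U^i_r$, $U=U^f_r=\lambda_1U^1+\lambda_2U^2$ and $W=U^1-U^2=-D/r$. Fix $y\in H$, and let $s=r+t\in R(f)$ with $t\ne0$ small. Put

$$w=y+tUy,\qquad u_i=U^i_sw,\qquad d=u_1-u_2.$$

By Lemma 1.2(ii), $\lambda_1u_1+\lambda_2u_2=U^f_sw=Uy$ and $u_i=U^i(w-tu_i)$. Hence

$$u_1=U^1(y-t\lambda_2d),\qquad u_2=U^2(y+t\lambda_1d).$$

It follows that $\|d-Wy\|\le|t|\,\|d\|/r$, so $d=Wy+O(t)$. Substituting in $\lambda_1u_1+\lambda_2u_2=Uy$, we obtain

$$\lambda_1\big[U^1(y-t\lambda_2Wy)-U^1y\big]+\lambda_2\big[U^2(y+t\lambda_1Wy)-U^2y\big]=O(t^2).\tag{4.3}$$

Since $W$ is Lipschitz, through each point passes a solution $\xi:\mathbb R\to H$ of $\xi'=W(\xi)$. The curves $U^i\circ\xi$ are locally Lipschitz. As they take values in a Hilbert space, they are differentiable almost everywhere and are the integrals of their derivatives.

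At a point $\tau$ where both are differentiable, take $y=\xi(\tau)$ in (4.3). We have $\xi(\tau+\varepsilon)=y+\varepsilon Wy+o(\varepsilon)$, and the $U^i$ are Lipschitz. Dividing by $t$ and letting $t\to0$ with $r+t\in R(f)$ therefore gives

$$\lambda_1\lambda_2\big[(U^2\circ\xi)'(\tau)-(U^1\circ\xi)'(\tau)\big]=0.$$

Thus $W\circ\xi$ is constant, and $\xi(\tau)=\xi(0)+\tau W\xi(0)$. This proves (4.2).

**Step 2:** *If $K$ is bounded, then $D=0$.*

Fix $y\in H$, and put $v=Dy$ and $z^i_\tau=T^i_r(y+\tau v)$. For $x\in K$, (1.1) and (A2) give

$$\tau\langle v,x-z^i_\tau\rangle\le-rf_i(x,z^i_\tau)+\langle x-z^i_\tau,z^i_\tau-y\rangle .$$

By Lemma 1.3(a), the right side is bounded above independently of $\tau$. Hence, for $i=1,2$,

$$\langle v,z^i_\tau\rangle\to\sup_{x\in K}\langle v,x\rangle<\infty\qquad(\tau\to\infty).$$

But (4.2) gives $\langle v,z^1_\tau-z^2_\tau\rangle=\|v\|^2$ for all $\tau$. So $v=0$.

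By Lemma 1.2(i), $\Gamma_{f_1}=\Gamma_{f_2}$, and the resolvents agree for every parameter. □

### Proof of Theorem 2.4

Under (iii),

$$T^i_r(w_0+w')=(\mathrm{Id}+rQ)^{-1}(w_0-rb_i)+Z_rw',\qquad w_0\in H_0,\ w'\in H_0^\perp,$$

where $Z_r$ is the proximal mapping of $h$ in $H_0^\perp$ with parameter $r$. This expression is affine in $b_i$, so (ii) holds. Clearly (ii) implies (i). Assume now that $R(f)$ contains a nonempty open interval $J$.

**Step 1:** *For $s\in J$, the mapping $D_s=T^1_s-T^2_s$ is a constant $a_s$.*

We have $V_s=\lambda_1\lambda_2\|D_s\|^2$. Letting $r\uparrow s$ in (2.1) shows that $\|D_s\|$ is a constant $\alpha$, which we may assume positive. Also $D_s=\nabla\phi$ with $\phi=s(e^2_s-e^1_s)$. Entire solutions of this eikonal equation are known to be affine in Euclidean space (see [17]), and the following argument works in $H$.

Fix $y$ and put $v=D_sy$. By (4.2), $\phi(y+\tau v)=\phi(y)+\tau\alpha^2$. Since $\phi$ is $\alpha$-Lipschitz,

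$$\big(\phi(x)-\phi(y)-\tau\alpha^2\big)^2\le\alpha^2\|x-y-\tau v\|^2,\qquad\forall x\in H,\ \tau\in\mathbb R .$$

The terms in $\tau^2$ cancel, so the coefficients of $\tau$ must agree. This gives $\phi(x)-\phi(y)=\langle v,x-y\rangle$, and hence $D_s\equiv v$.

**Step 2:** *We define $H_0$.*

By Lemma 1.2(i), $\Gamma_{f_1}=\Gamma_{f_2}+(a_s,-a_s/s)$. Lemma 1.3(c) gives constants $\beta_s$ such that

$$h_1(x+a_s)=h_2(x)-\frac1s\langle a_s,x\rangle+\beta_s,\qquad\forall x\in H,\ s\in J.\tag{4.4}$$

In particular, $K+a_s=K$. Let $H_0$ be the closed span of $\{a_s:s\in J\}$. As $K$ is closed and convex, $K+H_0=K$, and so $K=H_0+K'$. By Lemma 1.3(a), $h_1$ is continuous on $x+H_0$ for each $x\in K$.

Let $N$ be the set of $a\in H_0$ for which there are $Qa\in H_0$ and $c(a)\in\mathbb R$ with

$$h_1(x+a)-h_1(x)=\langle Qa,x\rangle+c(a),\qquad\forall x\in K.\tag{4.5}$$

For $a\in N$, $a'\in H_0$ and $x\in K$,

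$$\langle Qa,a'\rangle=h_1(x+a+a')-h_1(x+a)-h_1(x+a')+h_1(x).\tag{4.6}$$

Thus $Qa$ is unique. The set $N$ is an additive group on which $Q$ is additive and symmetric, and $\langle Qa,a\rangle\ge0$ by convexity.

If $a_n\in N$ and $a_n\to a$, then (4.6) and the uniform boundedness principle show that $Qa_n$ converges weakly in $H_0$. Passing to the limit in (4.5), we get $a\in N$ and $Qa_n\rightharpoonup Qa$. In particular, $N$ is closed. Finally, (4.4) gives

$$a_r-a_s\in N,\qquad Q(a_r-a_s)=\frac{a_s}s-\frac{a_r}r,\qquad r,s\in J.\tag{4.7}$$

**Step 3:** *We show that $N=H_0$.*

The curve $r\mapsto a_r$ is locally Lipschitz by Lemma 1.2(iii). Wherever it has a derivative $\dot a_r$,

$$\tau\dot a_r=\lim_{n\to\infty}n(a_{r+\tau/n}-a_r)\in N,\qquad\forall\tau\in\mathbb R.$$

So the closed span $H_1$ of these derivatives lies in $N$. By integration, $H_1$ contains every $a_r-a_s$. On $H_1$, the mapping $Q$ is additive and sequentially continuous from the norm to the weak topology. It is therefore linear, and it is bounded by the closed graph theorem.

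Fix $s\in J$. The inequality $\langle a+sQa,a\rangle\ge\|a\|^2$ shows that $(\mathrm{Id}+sQ)H_1$ is a closed subspace of $H_0$. By (4.7),

$$(\mathrm{Id}+sQ)(a_r-a_s)=(1-s/r)\,a_r .$$

This subspace therefore contains $a_r$ for $r\ne s$, and also $a_s$ by continuity. Hence it equals $H_0$. If $v\in H_0$ is orthogonal to $H_1$, write $v=a+sQa$ with $a\in H_1$. Then $0=\langle v,a\rangle\ge\|a\|^2$, so $v=0$. Thus $H_1=N=H_0$.

**Step 4:** *We obtain (iii).*

For $x'\in K'$ and $a\in H_0$, (4.5) reads $h_1(x'+a)=h_1(x')+c(a)$. So $c$ is continuous, and (4.6) gives

$$c(a+a')-c(a)-c(a')=\langle Qa,a'\rangle.$$

The function $c(a)-\frac12\langle Qa,a\rangle$ is then additive and continuous, so it equals $\langle b_1,a\rangle$ for some $b_1\in H_0$. This is the required formula for $h_1$, with $h=h_1|_{K'}$. By (4.4), $h_2$ has the same form with $b_2=b_1+Qa_s+a_s/s$. □

## 5 Further remarks

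**Remark 5.1** Theorem 2.1 fails for countable systems, even consistent ones on a compact interval. Take $K=[0,1]$, $r=1$, $f_n(x,y)=n(x-y)$ and $\lambda_n=1/(n(n+1))$ for $n\ge1$. The point $1$ solves every problem, and $T^n_1w$ is the projection of $w+n$ onto $K$. For a positive integer $m$, the average $T=\sum_n\lambda_nT^n_1$ satisfies $T(-m)=z_m:=1/(m+1)$.

Suppose that $T=T^f_1$ with $f\in\mathcal E(K)$. Then (1.1) and (A2) give

$$f(0,z_m)\le-f(z_m,0)\le-z_m(z_m+m)\to-1 .$$

This contradicts (A1) and (A4). Since $T$ is firmly nonexpansive, it also follows that Theorem 2.1 is not a consequence of the convexity of the set of firmly nonexpansive mappings.

**Remark 5.2** Theorem 2.2 does not extend to general consistent systems, and boundedness cannot simply be omitted from Theorem 2.3. On $K=\mathbb R^2$ let $B(x_1,x_2)=(x_2,0)$ and $f_\pm(x,y)=\langle x\pm Bx,y-x\rangle$. These bifunctions belong to $\mathcal E(K)$ and have the common solution $0$. Their resolvents

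$$T^\pm_r=\frac1{1+r}\mathrm{Id}\mp\frac r{(1+r)^2}B$$

are different. Yet for every $r$, their mean is the resolvent of $\langle x,y-x\rangle$.

**Remark 5.3** The interval in Theorem 2.4 cannot be replaced by any fixed number of parameters. On $K=\mathbb R$ let $h(x)=x^2/2-\cos x$ and $h_\pm(x)=h(x)\pm2\pi nx$, where $n$ is a positive integer. If $T_r$ is the proximal mapping of $h$ with parameter $r$, then

$$T^\pm_rw=T_r(w\mp2\pi nr),\qquad T_r(w+2\pi(1+r))=T_rw+2\pi.$$

Hence $\frac12(T^+_r+T^-_r)=T_r$ whenever $nr/(1+r)$ is an integer. For a suitable $n$, this covers any prescribed finite set of positive rational parameters. The pair $h_\pm$ is not of the form (iii).

**Remark 5.4** Theorems 2.1 and 2.2 hold for every finite $k$, but Theorems 2.3 and 2.4 are proved only for $k=2$. We do not know whether their analogues hold for $k\ge3$ in general. For minimization systems, Theorem 2.2 leaves open only the case with no common minimizer and no exposed point.

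## 6 Conclusion

At a fixed resolvent parameter, the averaged resolvent of any finite system satisfying (A1)–(A4) is the resolvent of one bifunction satisfying the same conditions on the same set. In this sense such a system is an ordinary equilibrium problem. For consistent minimization systems, one bifunction cannot serve two parameters unless the objective functions differ by constants. So the method (1.2) with variable parameters is in general not a method for a single problem.
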